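# The Round Complexity of Asynchronous Basis Exchange in Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exchange-based algorithms for submodular maximization maintain a basis of a matroid and improve it by swapping pairs of nodes. We determine how much can be gained in the worst case by running exchanges concurrently, under the requirement that the set remain a basis in whatever order the exchanges of a round take effect. We first show that there are linear matroids of rank $k$ on which any such algorithm, from a suitable starting basis, needs $\Omega(k/\sqrt{\log k})$ rounds to reach a constant fraction of the optimum. This holds for a known linear objective and with unlimited communication. We then show that, with full knowledge of the matroid, any basis can be moved to any other in $O(k/\sqrt{\log k})$ rounds. For matroids representable over a field of order $q\le 2^{\sqrt{\log k}}$, the worst-case number of rounds is $\Theta(k\log q/\log k)$. In particular, no fixed finite field attains the general bound.**

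## I. Introduction

Clark, Alomair, Bushnell, and Poovendran [1] proposed distributed algorithms for maximizing a monotone submodular function under a matroid constraint. Their nodes act on independent clocks, and the selected set changes through pairwise exchanges, each preceded by an independence test. Their runtime analysis counts exchanges one at a time. Since the network has many nodes, the natural way to improve it is to let many exchanges proceed at once.

Exchanges that are feasible separately need not be feasible together. Moreover, without global synchronization there is no control over which of them finish first. Every subset of the pending exchanges must therefore be feasible. We call such a collection a *safe batch*, and its execution a *round*. In a partition matroid, one round can turn any basis into any other. In an arbitrary matroid of rank $k$, single exchanges give a bound of $k$ rounds. This paper closes the gap for arbitrary matroids, with two contributions.

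First, we prove that $\Omega(k/\sqrt{\log k})$ rounds can be necessary to improve a linear objective by a constant fraction of its optimum. The algorithm may know the whole instance, make exchanges that decrease the objective, and reuse nodes any number of times. Hence no choice of auxiliary function or independence test yields an exchange algorithm with $O(k^{0.99})$ rounds on all matroids.

The example is a random matrix over $\mathbb F_q$, which has two sources of safe batches. A batch of somewhat fewer than $\log q$ exchanges is usually safe by chance. A batch of order $\log k/\log q$ can be found by searching for a triangular pattern of zeros. We show that no long schedule outperforms these sources by more than a constant factor. They balance when $\log q=\sqrt{\log k}$.

Second, we prove that $O(k/\sqrt{\log k})$ rounds suffice between any two bases of any matroid. For $\mathbb F_q$-linear matroids we obtain $O(k\log q/\log k)$ rounds, which is also tight when $\log q\le\sqrt{\log k}$.

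The lower bound concerns algorithms that keep a basis at all times. If the selected set may be emptied, then one round of departures and one of arrivals suffice. The upper bounds count rounds of exchanges, and do not count the communication needed to plan them.

Section II reviews related work, and Section III gives the model. Section IV studies safe batches in a random linear matroid. Section V proves the lower bound, Section VI gives the matching schedule, and Section VII concludes.

## II. Related Work

A $(1-1/e)$ approximation under a matroid constraint is achieved by the continuous greedy algorithm [2] and by the local search of Filmus and Ward [3], on which [1] is based. Parallel algorithms approach this ratio in polylogarithmically many rounds of value queries [4], and a basis can be found in $O(\sqrt n)$ rounds of independence queries on $n$ elements [5]. Those results measure the time needed to learn a solution. Our bounds measure the time needed to move to it.

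Matroids in which one round always suffices are called *strongly base orderable*. They include partition and transversal matroids, but not all graphic matroids [6]. This property is the closest earlier notion to ours. Bonin and Savitsky [7] weaken it by testing only small subsets of the exchanges. Bérczi and Schwarcz [8] weaken it by repartitioning the two bases, or by replacing the matching between them with a sparse graph. We keep the subset requirement and allow several rounds. We are not aware of a published bound of $o(k)$ rounds for all matroids, or of a published near-linear lower bound.

Rounds in which every subset of the updates must be consistent are used in loop-free route updating [9], from which we borrow the model. Distributed reconfiguration of spanning trees by simultaneous steps is studied in [10].

Our proofs adapt several standard tools. The moment identity in Lemma 5 is of the kind used for analytic rank [11]. The subspaces $U_j$ in Lemma 4 are the trellis state spaces of coding theory [12]. Lemma 6 uses a Calderón–Zygmund stopping rule and the Vitali covering argument [13].

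## III. Background and System Model

This section defines rounds and collects the facts that we need. Logarithms are in base 2, and all implied constants are absolute.

### A. System Model

Let $\mathcal M$ be a matroid of rank $k$ on a set $V$ of nodes. The distance between two $k$-subsets of $V$ is $d(X,Y)=|X\setminus Y|$. This is the path metric of the *Johnson graph*, whose vertices are all $k$-subsets and whose edges join sets at distance one.

*Definition 1:* A *batch* $\sigma$ of size $|\sigma|=m$ consists of a $k$-set $Y$, called its *origin*, and pairs $(u_1,v_1),\dots,(u_m,v_m)$ with distinct $u_i\in Y$ and distinct $v_i\notin Y$. Its *corners* are the sets
$$Y_I=(Y\setminus\{u_i:i\in I\})\cup\{v_i:i\in I\},\qquad I\subseteq[m].$$
The batch is *safe* if every corner is a basis.

*Definition 2:* A *round* replaces the origin of a safe batch by $Y_{[m]}$. A *schedule* is a sequence of rounds, and $\rho(X,Y)$ is the least number of rounds leading from basis $X$ to basis $Y$. Given a target basis $B$, a batch or schedule is *direct* if each exchange removes a node outside $B$ and adds a node of $B$.

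Any subset of the pairs of a safe batch forms a safe batch. Every corner of a safe batch is also the origin of a safe batch of the same size, obtained by reversing the pairs already executed.

### B. Matroids and Blocked Pairs

We use standard facts on closure and minors [6]. For a basis $S$, a pair $(u,v)$ with $u\in S$ and $v\notin S$ is *blocked at $S$* if $S-u+v$ is not a basis. Equivalently, $u$ is not in the fundamental circuit of $v$. The following is a form of Krogdahl's exchange lemma.

*Lemma 1 ([14]):* Suppose that, at a basis $S$, the pairs $(u_i,v_i)$, $i\in[m]$, are not blocked, while $(u_i,v_j)$ is blocked whenever $i<j$. Then the pairs $(u_i,v_i)$ form a safe batch.

*Proof:* The hypotheses force the nodes to be distinct. The fundamental circuit of $v_j$ contains $u_j$ and no $u_i$ with $i<j$. By downward induction on $j\in I$, the corner $S_I$ spans $u_j$. Hence it spans $S$ and is a basis. ■

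### C. Matrices over Finite Fields

A uniformly random square matrix over $\mathbb F_q$ is nonsingular with probability greater than $1/4$. The space $\mathbb F_q^D$ has at most $4q^{i(D-i)}$ subspaces of dimension $i$. Both facts follow from $\prod_{j\ge1}(1-2^{-j})>1/4$.

Write $A[I]$ for the principal submatrix of $A$ indexed by $I$. We call $A$ *admissible* if every $A[I]$ is nonsingular, and let $p_q(m)$ be the fraction of $m\times m$ matrices over $\mathbb F_q$ that are admissible.

Suppose that $\mathcal M$ is represented by vectors $h_e$, $e\in V$. The *matrix of a batch* at a basis $Y$ has as its $(i,j)$ entry the coefficient of $h_{u_i}$ in the expansion of $h_{v_j}$ in $Y$. The corner $Y_I$ is a basis exactly when the principal submatrix indexed by $I$ is nonsingular. Thus the batch is safe exactly when its matrix is admissible.

## IV. Safe Batches in a Random Linear Matroid

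Let $|V|=2k$, and let $H$ be a uniformly random matrix over $\mathbb F_q$ with $k$ rows and with columns $h_e$, $e\in V$. Here a basis means a $k$-set of independent columns. We first bound the probability that one batch is safe. We then show that these bounds can be multiplied over suitably separated batches, even if the batches share nodes.

### A. A Single Batch

We begin with a second-moment estimate.

*Lemma 2:* Let $n_1,\dots,n_N\in\mathbb F_q^b$ and $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. Let $\kappa$ be the fraction of pairs $(i,j)\in[N]^2$ for which $n_i,n_j$ are linearly dependent. A uniform $c\in\mathbb F_q^b$ satisfies $n_i\cdot c\ne\alpha_i$ for all $i$ with probability at most $q\kappa$.

*Proof:* We may assume that no $i$ has both $n_i=0$ and $\alpha_i=0$. Put $\xi_i=1-q\,\mathbf 1[n_i\cdot c=\alpha_i]$, so that $\mathbf E\xi_i^2\le q$. Then $\mathbf E\xi_i\xi_j=0$ when $n_i,n_j$ are independent, and $\mathbf E\xi_i\xi_j\le q$ otherwise. The average of the $\xi_i$ therefore has second moment at most $q\kappa$. It equals 1 on the event in question. ■

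Triangular matrices show that $p_q(m)\ge q^{-m^2}$. The next theorem shows that this exponent has the right order once $m$ is a large multiple of $\log q$.

*Theorem 1:* If $m\ge1000\log q$, then $p_q(m)\le q^{-m^2/6000}$.

*Proof:* Let $A$ be uniform and put $t=\lfloor m/71\rfloor$, so that $t\ge\max\{14,\log q,m/77\}$. Choose disjoint index sets $P_0$ of size $64t$ and $P_1,\dots,P_t$ of size 6, and let $U$ be their union. Choose $t$ further indices, called *testers*.

By Hoeffding's inequality, a Hamming ball of radius $16t$ contains at most an $e^{-8t}$ fraction of the subsets of $P_0$. Greedy selection therefore gives a family $\mathcal F$ of $q^4$ subsets of $P_0$ whose pairwise symmetric differences have size at least $16t$.

For $I\subseteq U$ with $A[I]$ nonsingular, let $G_I$ be $A[I]^{-1}$ padded with zeros to a $U\times U$ matrix. For $J\in\mathcal F$, let $\Phi_{J,i}$ consist of the six columns of $G_{J\cup P_i}$ indexed by $P_i$. For $\omega=(J_i,J_i')_{i\in[t]}\in\mathcal F^{2t}$, put $E(\omega)=\{i:J_i\ne J_i'\}$. Let $\Phi_\omega$ be the concatenation of $\Phi_{J_i,i}$ and $\Phi_{J_i',i}$ over $i\in E(\omega)$. Call an admissible $A[U]$ *regular* if every $\Phi_\omega$ has nullity (number of columns minus rank) at most $t$.

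We first show that $A[U]$ is admissible but not regular with probability at most $q^{-t^2}$. Let $a_p$ be column $p$ of $A[U]$. The column space of $\Phi_{J,i}$ consists of the vectors $x$ supported on $J\cup P_i$ such that $A[U]x$ vanishes on $J$. It has the basis $\mathbf 1_p-G_Ja_p$, $p\in P_i$, where $\mathbf 1_p$ is a unit vector. Each $G_Ja_p$ is supported on $P_0$. Hence the nullity of $\Phi_\omega$ equals that of the list
$$(G_{J_i}-G_{J_i'})a_p,\qquad i\in E(\omega),\ p\in P_i. \tag{1}$$

The rows of $G_J-G_{J'}$ indexed by $J\setminus J'$ are independent, as are those indexed by $J'\setminus J$. This matrix thus has rank at least $8t$ when $J\ne J'$. Conditioned on an admissible $A[P_0]$, the at most $6t$ vectors in (1) are independently distributed, each uniformly on a subspace of dimension at least $8t$. Each lies in the span of its predecessors with conditional probability at most $q^{-2t}$. A union bound over $\omega$ and over the positions where this happens gives $q^{8t}2^{6t}q^{-2t^2}\le q^{-t^2}$, as claimed.

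Now fix a regular $A[U]$. For a tester $z$, let $r$ and $c$ be row $z$ and column $z$ of $A$, restricted to $U$. By the Schur complement formula, admissibility requires
$$rG_{J\cup P_i}c\ne A_{zz}\qquad\text{for all }J\in\mathcal F,\ i\in[t]. \tag{2}$$
Fix $r$, $A_{zz}$, and the entries of $c$ in $P_0$. The conditions with index $i$ then involve only the entries of $c$ in $P_i$, and their linear parts are $r\Phi_{J,i}$. Applying Lemma 2 to each $i$ and averaging shows that (2) holds with probability at most
$$q^t\Pr_{r,\omega}\big[\,r\Phi_{J_i,i}\text{ and }r\Phi_{J_i',i}\text{ are dependent for all }i\,\big], \tag{3}$$
where $\omega$ is uniform.

For fixed $\omega$, the vector $r\Phi_\omega$ is uniform on a subspace of codimension at most $t$. Two uniform vectors of $\mathbb F_q^6$ are dependent with probability at most $q^{-6}+q^{-5}\le q^{-4}$. Hence (3) is at most
$$q^{2t}\,\mathbf E_\omega q^{-4|E(\omega)|}\le q^{2t}(2q^{-4})^t\le q^{-t}.$$
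Different testers use disjoint entries of $A$ outside $A[U]$. We conclude that $p_q(m)\le2q^{-t^2}\le q^{-m^2/6000}$. ■

### B. Separated Families

The *mass* of a family $\mathcal C$ of nonempty batches is $\|\mathcal C\|=\sum_{\sigma\in\mathcal C}|\sigma|$. The *shadow* of $\sigma$ is the collection of $k$-sets within distance $|\sigma|$ of its origin. The shadow of $\mathcal C$ is the union of the shadows of its members. The following recursive definition does not depend on $H$.

*Definition 3:* Let $\beta>0$. A single nonempty batch is *$\beta$-separated*. A union of $(\beta/2)$-separated families $\mathcal C_1,\dots,\mathcal C_s$, $s\ge1$, is $\beta$-separated if there is a $k$-set $X$ such that
$$d(X,Y')-d(X,Y)\ge\frac5\beta\big(\|\mathcal C_j\|+\|\mathcal C_{j+1}\|\big) \tag{4}$$
for all $j<s$, all $Y$ in the shadow of $\mathcal C_j$, and all $Y'$ in the shadow of $\mathcal C_{j+1}$.

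We will bound a joint probability by a sum over *configurations*. A configuration is a list $z=(z_1,\dots,z_D)$ of vectors over $\mathbb F_q$, where two lists are identified if they satisfy the same linear relations. Configurations thus correspond to subspaces of $\mathbb F_q^D$. Write $r(I)$ for the rank of $\{z_i:i\in I\}$. Given $k$-sets $X_1,\dots,X_D$, define
$$\Delta(z)=\sum_{e\in V}r(\{i:e\in X_i\})-k\,r([D]).$$

*Lemma 3:* The function $\Delta$ is nonnegative and has the following properties.

(a) Partition $[D]$ into groups numbered $1,\dots,s$. Let $z^{(j)}$ be the configuration of group $j$ modulo the span of the earlier groups. Then $\Delta(z)\ge\sum_j\Delta(z^{(j)})$.

(b) For a $k$-set $X$, put $d_i=d(X,X_i)$. Then
$$\Delta(z)\ge\sum_{l=1}^k\big[r(\{i:d_i<l\})+r(\{i:d_i\ge l\})-r([D])\big].$$

*Proof:* The rank of any index set is at least the sum of the ranks of its parts in the quotients $z^{(j)}$, with equality for $[D]$. This gives (a).

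For (b), consider a list of index sets in which each $i$ occurs $c_i\le k$ times. Choose a maximal independent index set $\Gamma$ greedily, in decreasing order of $c_i$. Since $r(I)\ge|I\cap\Gamma|$, the ranks of the listed sets sum to at least
$$\sum_{i\in\Gamma}c_i=\sum_{l=1}^k r(\{i:c_i\ge l\}).$$
Apply this to the sets $\{i:e\in X_i\}$ with $e\notin X$, where $c_i=d_i$, and to those with $e\in X$, where $c_i=k-d_i$. Adding the results gives (b). Each bracket in (b) is nonnegative, so $\Delta\ge0$. ■

*Lemma 4:* Let $\mathcal C$ be $\beta$-separated. Choose a set $X_\sigma$ in the shadow of each $\sigma\in\mathcal C$, and let $X_1,\dots,X_D$ list each $X_\sigma$ exactly $2|\sigma|$ times. Then
$$\sum_z q^{-\beta\Delta(z)}\le\frac18\prod_{\sigma\in\mathcal C}72\,q^{|\sigma|^2},$$
where the sum is over all configurations.

*Proof:* We use induction on Definition 3. For one batch of size $a$, the sum is at most the number of subspaces of $\mathbb F_q^{2a}$, which is at most $4q^{a^2}\sum_{i\in\mathbb Z}q^{-i^2}\le9q^{a^2}$.

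Otherwise, group the indices according to $\mathcal C_1,\dots,\mathcal C_s$. Group $j$ has $D_j=2\|\mathcal C_j\|$ indices. Let $Z_j$ be its span, and define
$$U_j=(Z_1+\dots+Z_j)\cap(Z_{j+1}+\dots+Z_s),\qquad\lambda_j=\dim U_j,$$
with $U_0=0$. By (4), for at least $5(D_j+D_{j+1})/(2\beta)$ values of $l$, the set $\{i:d_i<l\}$ is exactly the union of the first $j$ groups. For these values the bracket in Lemma 3(b) equals $\lambda_j$. Averaging the two parts of Lemma 3 and using $D_j+D_{j+1}\ge4$ gives
$$\beta\Delta(z)\ge\frac\beta2\sum_j\Delta(z^{(j)})+\sum_{j<s}(D_j+D_{j+1}+1)\lambda_j. \tag{5}$$

We next count the configurations with given quotients $z^{(j)}$ and given dimensions $\lambda_j$. Suppose that the first $j-1$ groups and the subspace $U_{j-1}$ of their span have been specified. The quotient $z^{(j)}$ identifies a subset of group $j$ that is a basis modulo the earlier groups. It expresses each other vector of the group as a known combination of this subset plus a remainder. The remainder lies in $Z_j\cap(Z_1+\dots+Z_{j-1})\subseteq U_{j-1}$. There are thus at most $q^{\lambda_{j-1}D_j}$ ways to add group $j$.

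The definitions give $U_j\subseteq U_{j-1}+Z_j\subseteq U_j+Z_j$. Hence $U_j$ lies in a known space of dimension at most $\lambda_j+D_j$, and it can be chosen in at most $4q^{\lambda_jD_j}$ ways. The total count is at most $\prod_{j<s}4q^{(D_j+D_{j+1})\lambda_j}$.

Combining this with (5) and with $\sum_{\lambda\ge0}4q^{-\lambda}\le8$ yields
$$\sum_zq^{-\beta\Delta(z)}\le8^{s-1}\prod_{j=1}^s\ \sum_{z^{(j)}}q^{-(\beta/2)\Delta(z^{(j)})}.$$
The inductive hypothesis completes the proof. ■

We can now bound the probability that a whole family is safe.

*Lemma 5:* For a fixed $1$-separated family $\mathcal C$,
$$\Pr_H[\text{every }\sigma\in\mathcal C\text{ is safe}]\le\prod_{\sigma\in\mathcal C}72\,p_q(|\sigma|).$$

*Proof:* Fix an admissible matrix $A^\sigma$ for each $\sigma$. There are $\prod_\sigma p_q(|\sigma|)q^{|\sigma|^2}$ such choices. It suffices to show that the event $\mathcal E$, that each $\sigma$ is safe with matrix $A^\sigma$, has probability at most $\prod_\sigma72q^{-|\sigma|^2}$.

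For $\sigma$ with origin $Y$ and pairs $(u_i,v_i)$, let $L_\sigma\subseteq\mathbb F_q^V$ be the $k$-dimensional space spanned by
$$\mathbf 1_y\quad(y\in Y\setminus\{u_1,\dots,u_{|\sigma|}\}),\qquad\mathbf 1_{v_j}-\sum_iA^\sigma_{ij}\mathbf 1_{u_i}\quad(j\le|\sigma|).$$
On $\mathcal E$, the expansions of the $h_{v_j}$ in $Y$ give $|\sigma|$ independent vectors in $L_\sigma\cap\ker H$. Let $L_1,\dots,L_D$ list each $L_\sigma$ exactly $2|\sigma|$ times, and put $\Pi=\prod_i|L_i\cap\ker H|$. Then $\Pi\ge\prod_\sigma q^{2|\sigma|^2}$ on $\mathcal E$.

Let $x$ range over the $q^{kD}$ matrices with columns $x_i\in L_i$. Let $Z$ range over all $k\times D$ matrices, with columns $z_i$. The probability that $Hx=0$ is $q^{-k\operatorname{rank}x}$, which is also the fraction of matrices $Z$ with $xZ^{\mathsf T}=0$. Therefore
$$\mathbf E\,\Pi=\sum_xq^{-k\operatorname{rank}x}=\sum_Z\Pr_x[xZ^{\mathsf T}=0]=\sum_Zq^{-\dim\Sigma_Z}, \tag{6}$$
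where $\Sigma_Z$ is the image of the linear map $x\mapsto\sum_ix_iz_i^{\mathsf T}$.

Order $V$, and let $X_i$ be the set of positions that occur as the first nonzero coordinate of a vector in $L_i$. This is a $k$-set. If $L_i=L_\sigma$, it contains $Y\setminus\{u_1,\dots,u_{|\sigma|}\}$, so it lies in the shadow of $\sigma$. For each $e\in X_i$, the space $\Sigma_Z$ contains a matrix whose rows before $e$ vanish and whose row $e$ is $z_i^{\mathsf T}$. Counting dimensions row by row gives
$$\dim\Sigma_Z\ge\sum_{e\in V}r(\{i:e\in X_i\}).$$
A configuration arises from at most $q^{k\,r([D])}$ matrices $Z$. Hence (6) and Lemma 4 imply
$$\mathbf E\,\Pi\le\sum_zq^{-\Delta(z)}\le\prod_\sigma72q^{|\sigma|^2}.$$
Markov's inequality gives the required bound on $\Pr[\mathcal E]$. ■

## V. Lower Bound on the Number of Rounds

Lemma 5 cannot be applied to all the rounds of a schedule, because a schedule may return to the same region many times. We first show that every fast schedule yields a separated family with a short description. We then take a union bound over these families.

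### A. Extracting a Separated Family

Let $w(Y)$ be the largest size of a safe batch at a basis $Y$. A *walk* is a sequence of bases in which consecutive members are at distance one. A step leaving $Y$ has *duration* $1/w(Y)$, and durations add. Executing the exchanges of each round one at a time turns a schedule of $T$ rounds into a walk of duration at most $T$.

*Lemma 6:* Let $\beta\le1$ and $\nu\le W$ be integer powers of two with $\beta\nu\ge16$. Suppose that a walk of duration at most $W/\nu$ starts at $X$ and reaches distance $W$ from $X$. Then there is a $\beta$-separated family $\mathcal C$ of safe batches such that:

(a) every batch has size at least $\beta\nu/16$, and $\sum_\sigma|\sigma|^2\ge2^{-11}\beta^2\nu W$;

(b) $\|\mathcal C\|\le\beta W/16$, and the shadow of $\mathcal C$ lies within distance $2W$ of $X$;

(c) $X$ and all the origins lie in a connected subgraph of the Johnson graph with at most $2^{16}W$ edges.

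*Proof:* We use induction on $W$. Put $K=2^{10}$, and call $d(X,Y)$ the *level* of $Y$. Let $Y_l$ be the first basis of the walk at level $l$, and end the walk at $Y_W$.

The *piece* of an interval $Q=[l,l+|Q|)$ is the part of the walk from $Y_l$ to $Y_{l+|Q|}$. Call $Q$ *slow* if its piece has duration greater than $2|Q|/\nu$. Call $Q$ *wide* if it is not slow and its piece reaches distance $8K|Q|$ from $Y_l$. The interval $[0,W)$ is neither. Bisect it repeatedly, stopping at any interval that is slow, is wide, or has length $\nu$. Call the final intervals that are neither slow nor wide *plain*.

A bisected interval is neither slow nor wide, so the two ends of the piece of each final interval $Q$ are at distance at most $32K|Q|$. This also holds if $Q=[0,W)$. Joining these ends by shortest paths gives a connected subgraph $\mathcal T$ with at most $32KW$ edges. It contains $X$ and the start of every final piece.

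The slow final intervals have total length at most $W/2$. Hence the plain ones or the wide ones have total length at least $W/4$.

*Case 1: The plain intervals have total length at least $W/4$.* A plain interval $Q$ has length $\nu$, and its piece has duration at most 2. Among the $\nu$ steps that first enter $Y_{l+1}$, for integers $l\in Q$, one has duration at most $2/\nu$. It leaves a basis $Y$ with level in $Q$ and $w(Y)\ge\nu/2$. Choose a safe batch of size $a=\beta\nu/16$ at $Y$.

Keep the batches of the first, third, fifth, and subsequent odd-numbered plain intervals. Their number is between $W/(8\nu)$ and $W/\nu$. The levels of consecutive shadows differ by at least $\nu-2a\ge10a/\beta$, so the family is $\beta$-separated. Properties (a) and (b) follow from the size and number of the batches. Each origin is within distance $8K\nu$ of the start of its piece. Attaching the origins to $\mathcal T$ gives at most $40KW$ edges, which proves (c).

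*Case 2: The wide intervals have total length at least $W/4$.* For a wide interval $Q$ with left end $l_Q$, put $W_Q=K|Q|$. The walk has diameter at most $2W$, so $W_Q\le W/4$. The piece of $Q$ has duration at most $W_Q/(K\nu/2)$. The inductive hypothesis, with parameters $\beta/2$, $K\nu/2$, and $W_Q$, gives a family $\mathcal C_Q$. Its mass is at most $\beta W_Q/32$, and the levels of its shadow lie within $2W_Q$ of $l_Q$.

From the intervals $[l_Q-4W_Q,\,l_Q+4W_Q]$, select a disjoint subfamily greedily in decreasing order of length. The threefold dilations of the selected intervals cover all the wide intervals. Their right halves are disjoint and lie in $[0,2W]$. Thus, summing over the selected $Q$,
$$W/96\le\sum_QW_Q\le W/2.$$

Let $\mathcal C$ be the union of the selected families. For consecutive selected $Q,Q'$, the levels of the shadows differ by at least $2(W_Q+W_{Q'})$, so (4) holds. The size bound in (a) is inherited, and
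$$\sum_\sigma|\sigma|^2\ge2^{-11}\cdot\frac{\beta^2}4\cdot\frac{K\nu}2\cdot\frac W{96}\ge2^{-11}\beta^2\nu W.$$
Property (b) follows from $\sum_QW_Q\le W/2$. Adding the subgraphs of the selected families to $\mathcal T$ gives at most $32KW+2^{16}W/2=2^{16}W$ edges, which proves (c). ■

### B. Optimality and Runtime Limits

Lemmas 5 and 6 lead to our main lower bound.

*Theorem 2:* For every $k\ge4$ and every prime power $q$, there is an $\mathbb F_q$-linear matroid of rank $k$ whose ground set is the union of two disjoint bases, and in which all bases $X,Y$ with $d(X,Y)\ge2k/\log k$ satisfy
$$\rho(X,Y)\ge\frac{2^{-46}\,d(X,Y)}{\log q+\log k/\log q}.$$

*Proof:* Let $\nu$ be the least power of two that is at least $2^{44}(\log q+\log k/\log q)$. Fix a $k$-set $X$ and a power of two $W$ with $k/\log k\le W\le k$. Call a family of batches a *witness* if it is $1$-separated and satisfies (a)–(c) of Lemma 6 with $\beta=1$. This notion does not depend on $H$.

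By (c), the origins of a witness are visited by a sequence of $2^{17}W$ steps from $X$ in the Johnson graph. That graph has degree $k^2$, so there are $k^{2^{18}W}$ such sequences. Distinct batches of a separated family have distinct origins. By (b), the witness is therefore determined by at most $W$ triples, each giving a position in the sequence and an exchange pair. These can be chosen in at most $k^{22W}$ ways. Hence there are at most $k^{2^{19}W}$ witnesses.

Each batch of a witness has size $a\ge\nu/16\ge1000\log q$. Theorem 1 gives $72p_q(a)\le q^{7-a^2/6000}\le q^{-2^{-13}a^2}$. By Lemma 5 and property (a), all batches of the witness are safe with probability at most
$$q^{-2^{-24}\nu W}\le k^{-2^{20}W}.$$
Summing over witnesses, over $W$, and over $X$, the probability that some witness consists of safe batches is at most $4^k\cdot k\cdot2^{-2^{19}k}<1/16$. Two fixed complementary $k$-sets are both bases with probability greater than $1/16$. We may thus fix $H$ so that they are bases and no witness consists of safe batches.

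Suppose now that $d(X,Y)\ge2k/\log k$ and that $T=\rho(X,Y)\le d(X,Y)/(2\nu)$. Let $W$ be the largest power of two not exceeding $d(X,Y)$. Then $W\ge k/\log k$ and $W\ge\nu T\ge\nu$. The schedule gives a walk of duration at most $W/\nu$, from which Lemma 6 extracts a witness of safe batches. This contradiction shows that $\rho(X,Y)>d(X,Y)/(2\nu)$. ■

The consequence for submodular maximization is as follows.

*Corollary 1:* For every $k\ge4$, there is a linear matroid of rank $k$ on $2k$ nodes and a monotone linear objective $f$ with optimum 1 such that the following holds. For every $\epsilon\ge2/\log k$, any schedule that increases $f$ by $\epsilon$, from any starting basis, has $\Omega(\epsilon k/\sqrt{\log k})$ rounds. Some basis has value 0.

*Proof:* Apply Theorem 2 with $q=2^{\lfloor\sqrt{\log k}\rfloor}$. Let $B,B'$ be the two disjoint bases, and put $f(S)=|S\cap B|/k$. Then $f(B)=1$, $f(B')=0$, and $f(Y)-f(X)\le d(X,Y)/k$. ■

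The bound holds for every schedule, and hence for every execution of a randomized algorithm. It also applies after the first stage suggested in [1], which guarantees half of the optimum: for large $k$, raising the value from $1/2$ to $1-1/e$ still takes $\Omega(k/\sqrt{\log k})$ rounds.

## VI. A Matching Schedule

We treat all matroids and $\mathbb F_q$-linear matroids together. Both classes are closed under minors. For $m\ge2$, put $\delta_m=2^{-m-2}$ in the general case and $\delta_m=1/(8q)$ in the linear case. In both cases, let $\eta_m=\frac12(\delta_m/4)^m$.

### A. Description of Schedule

The schedule proceeds in phases. Each phase either finds a large batch, or finds two large subproblems that can be solved at the same time. The first lemma provides this alternative.

*Lemma 7:* Let $S,B$ be bases with $r=d(S,B)\ge1/\eta_m$. At most one direct round leads from $S$ to a basis $S'$ at which one of the following exists:

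(i) a direct safe batch of size $m$;

(ii) sets $R\subseteq S'\setminus B$ and $C\subseteq B\setminus S'$ with $|R|=|C|\ge\eta_mr$, such that every pair in $R\times C$ is blocked.

*Proof:* Write $\delta=\delta_m$. Note that $r\ge2m$, and that $r\ge4q$ in the linear case. Assume that (i) fails at $S$. We first find $S'$ with $r'=d(S',B)\ge r/2$ at which at least $\delta r^2$ pairs of $(S'\setminus B)\times(B\setminus S')$ are blocked.

In the general case, take a largest direct safe batch at $S$. Its size is less than $m$, so at least $r^2/4$ pairs of $(S\setminus B)\times(B\setminus S)$ avoid its nodes. By maximality, each such pair is blocked at one of its fewer than $2^m$ corners. One corner is the required $S'$.

In the linear case, let $A_{uv}$ be the coefficient of $h_u$ in the expansion of $h_v$ in $S$, for $u\in S\setminus B$ and $v\in B\setminus S$. If at least half of the entries vanish, take $S'=S$. Otherwise, some row $u$ is nonzero on a set $N$ of at least $r/2$ columns. For each $u'\ne u$, the ratio $A_{u'v}/A_{uv}$ takes at most $q$ values on $N$. It therefore agrees on at least $|N|^2/q-|N|$ ordered pairs $v\ne v'$. Each agreement is a vanishing $2\times2$ minor, so $(u',v')$ is blocked at $S-u+v$. Averaging over $v$ gives a basis $S'=S-u+v$ with at least $(r-1)(r/(2q)-1)\ge r^2/(8q)$ blocked pairs.

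We now work at $S'$. Let $C_1$ consist of the nodes of $B\setminus S'$ that are blocked with at least $\delta r'/2$ nodes of $S'\setminus B$. Then $|C_1|\ge\delta r'/2$. Given a nonempty $C_i\subseteq C_1$, let $R_i$ consist of the nodes of $S'\setminus B$ that are blocked with at least $\delta|C_i|/4$ nodes of $C_i$. Counting blocked pairs gives $|R_i|\ge\delta r'/4$.

If all of $R_i\times C_i$ is blocked, stop. Otherwise, choose a pair $(u_i,v_i)\in R_i\times C_i$ that is not blocked, and let $C_{i+1}$ consist of the nodes of $C_i$ that are blocked with $u_i$. If $m$ pairs are chosen, Lemma 1 gives (i). If the process stops earlier, both $R_i$ and $C_i$ have size at least $(\delta/4)^mr'\ge\eta_mr$, and subsets of equal size give (ii). ■

The next lemma turns the second outcome into two subproblems.

*Lemma 8:* In case (ii), put $s=|R|$. There are disjoint $s$-sets $S_1,S_2\subseteq S'\setminus B$, disjoint $s$-sets $B_1,B_2\subseteq B\setminus S'$, and minors $\mathcal M_i$ on $S_i\cup B_i$ having $S_i$ and $B_i$ as bases, such that
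$$(S'\setminus(S_1\cup S_2))\cup X_1\cup X_2$$
is a basis of $\mathcal M$ whenever each $X_i$ is a basis of $\mathcal M_i$.

*Proof:* Contract $S'\cap B$, so that the two bases are disjoint. Let $F$ be the closure of $S'\setminus R$. The fundamental circuits of the nodes in $C$ avoid $R$, so $C\subseteq F$. Extend $C$ to a basis $C\cup Z$ of $F$ with $Z\subseteq S'\setminus R$. Put $S_1=S'\setminus(R\cup Z)$ and $B_1=C$, and let $\mathcal M_1$ be the restriction of $\mathcal M/Z$ to $S_1\cup B_1$.

Put $S_2=R$, and choose $B_2\subseteq B\setminus F$ to be a basis of $\mathcal M/F$. Let $\mathcal M_2$ be the restriction of $\mathcal M/F$ to $S_2\cup B_2$. Then $Z\cup X_1$ is a basis of $F$ and $X_2$ is a basis of $\mathcal M/F$, so their union is a basis. ■

It follows that a safe batch of $\mathcal M_1$ and a safe batch of $\mathcal M_2$ together form a safe batch of $\mathcal M$. Schedules for the two minors can therefore run side by side.

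### B. Runtime Analysis

Each level of recursion nearly doubles the number of exchanges per round.

*Theorem 3:* Any two bases of a matroid of rank $k\ge2$ are joined by a direct schedule of $O(k/\sqrt{\log k})$ rounds. If the matroid is $\mathbb F_q$-linear, they are also joined by a direct schedule of $O(k\log q/\log k)$ rounds.

*Proof:* Define
$$\theta_j=2^{1-j}-4^{-j},\qquad N_0=4,\qquad N_{j+1}=2\cdot4^{j+1}N_j/\eta_{2^{j+2}}.$$
Then $\theta_{j+1}=\theta_j/2+4^{-j-1}$ and $N_j\ge4^{j+1}$. We claim that, throughout the class considered, bases at distance $r\ge N_j$ are joined by a direct schedule of at most $\theta_jr$ rounds. For $j=0$, single exchanges suffice.

Assume the claim for $j$, let $r\ge N_{j+1}$, and put $m=2^{j+2}$. While the remaining distance is at least $N_j/\eta_m$, apply Lemma 7. In case (i), at most two rounds reduce the distance by at least $m$. This costs at most $2/m\le\theta_j/2$ rounds per unit of distance.

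In case (ii), we have $s\ge N_j$. Apply the inductive hypothesis to the two minors of Lemma 8 and run the schedules together. At most $1+\theta_js$ rounds reduce the distance by at least $2s$. This costs at most $\theta_j/2+4^{-j-1}/2$ rounds per unit of distance.

Finish with single exchanges, of which there are at most $N_j/\eta_m\le4^{-j-1}r/2$. The total is at most $\theta_{j+1}r$, which proves the claim.

The recurrence gives $\log N_j=O(4^j)$ in the general case and $\log N_j=O(2^j\log q)$ in the linear case. We may assume $k\ge16$, and choose the largest $j$ with $N_j\le\sqrt k$. Then $2^j=\Omega(\sqrt{\log k})$ or $2^j=\Omega(\log k/\log q)$, respectively. Any two bases are joined in at most $\max\{2^{1-j}k,\sqrt k\}$ rounds. ■

Theorems 2 and 3 together determine the worst case.

*Corollary 2:* For $k\ge4$, the maximum of $\rho(X,Y)$ over all matroids of rank $k$ and all pairs of bases is $\Theta(k/\sqrt{\log k})$. Over $\mathbb F_q$-linear matroids with $\log q\le\sqrt{\log k}$, the maximum is $\Theta(k\log q/\log k)$.

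*Proof:* The upper bounds are Theorem 3. For the lower bounds, apply Theorem 2 to its two disjoint bases, taking $q=2^{\lfloor\sqrt{\log k}\rfloor}$ for the first statement. ■

## VII. Conclusions and Future Work

We studied algorithms that maintain a basis while pairwise exchanges take effect in an uncontrolled order. In the worst case, concurrency reduces the $k$ rounds of sequential exchange by a factor of $\Theta(\sqrt{\log k})$. The lower bound already applies to constant-factor approximation of a linear objective. It separates the two settings of [1]: a known solution can be installed in one round under a partition constraint, but may require almost linearly many rounds under a general one. The results are asymptotic, and we have not optimized the large constants.

Our examples are represented over finite fields, and we have not determined the worst case for matroids represented over the reals. Another direction is to determine how the number of rounds decreases when the selected set may fall a bounded number of nodes short of a basis.

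## References

[1] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Scalable and distributed submodular maximization with matroid constraints," *Proc. WiOpt*, 2015.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, no. 6, pp. 1740–1766, 2011.

[3] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM Journal on Computing*, vol. 43, no. 2, pp. 514–542, 2014.

[4] C. Chekuri and K. Quanrud, "Parallelizing greedy for submodular set function maximization in matroids and beyond," *Proc. ACM STOC*, 2019.

[5] R. M. Karp, E. Upfal, and A. Wigderson, "The complexity of parallel search," *Journal of Computer and System Sciences*, vol. 36, pp. 225–253, 1988.

[6] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

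[7] J. E. Bonin and T. J. Savitsky, "An infinite family of excluded minors for strong base-orderability," *Linear Algebra and its Applications*, vol. 488, pp. 396–429, 2016.

[8] K. Bérczi and T. Schwarcz, "Partitioning into common independent sets via relaxing strongly base orderability," *arXiv:2302.01445*, 2023.

[9] A. Ludwig, J. Marcinkowski, and S. Schmid, "Scheduling loop-free network updates: It's good to relax!" *Proc. ACM PODC*, 2015.

[10] S. Gupta, M. Kumar, and S. Pai, "Distributed reconfiguration of spanning trees," *arXiv:2211.01725*, 2022.

[11] S. Lovett, "The analytic rank of tensors and its applications," *Discrete Analysis*, 2019.

[12] G. D. Forney, Jr., "Dimension/length profiles and trellis complexity of linear block codes," *IEEE Transactions on Information Theory*, vol. 40, no. 6, pp. 1741–1752, 1994.

[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

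[14] S. Krogdahl, "The dependence graph for bases in matroids," *Discrete Mathematics*, vol. 19, pp. 47–59, 1977.
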